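# Rulebooks for Posetal Games: Undecidability and Certification of Equilibrium Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rules for robots are written once and then applied to encounters of any size. We ask whether one can certify that a finite rulebook of prioritized pairwise rules yields a posetal game with an equilibrium on every finite interaction network. Suppose that violations are shared by both parties and summed by concern. If the admissible priority orders have an acyclic union, a pure equilibrium always exists. For every other family of orders, we prove that the guarantee is undecidable, for pure and for mixed equilibria, even with action sets of bounded size. If each violation is charged to one party only, a single priority, common to all players, already makes it undecidable. For such one-sided rules, with one metric per rule instance, we then show that a stronger guarantee is decidable in polynomial time: that a pure equilibrium survives all private refinements of the preferences and all removals of actions.

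## I. Introduction

A regulator who writes traffic rules does not know in which encounters they will be used. The rules speak of two vehicles at a time and state which concerns take precedence. Traffic assembles them into games with many players, and each manufacturer settles what the law leaves open.

Zanardi et al. [1] introduced posetal games to model such interactions. Each player orders its metrics partially, and equilibria are the joint behaviors on which nobody can improve. They gave two conditions, one on metrics and one on priorities, which together suffice for a pure equilibrium. They also showed that refining preferences can only remove equilibria.

Two difficulties remain for a designer. First, a rulebook may fail these conditions and still work in every scenario, so one would like an exact condition. Second, refinement may remove the last equilibrium. This work shows that no exact condition is computable, and identifies a stronger requirement which accounts for refinement and, for one-sided rules, can be tested exactly.

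### A. Related Work

Posetal games build on rulebooks [2] and lexicographic driving games [3]. Solvers for totally ordered objectives are developed in [4]. The closest model to ours is that of Lercher et al. [5], who generate a posetal game for each scenario from pairwise legal rules and a scenario-independent order on concerns. Without priorities, mixed equilibria always exist [6]. With priorities, they may not [7].

Equilibrium guarantees have been characterized for several classes of scalar games [8]–[11], and complexity dichotomies are known for deciding existence in a given network game [12]. Existence is undecidable for games on graphs with Presburger-definable preferences [13]. Here every game is finite and played once, and undecidability comes from quantifying over scenarios, as in parameterized verification [14] and local distributed computing [15].

We borrow several ideas. Pointers towards a structural defect are common in locally checkable labelings [16]. Detecting non-commuting maps by a coloring is familiar from modal logic [17]. Our positive result is an order-free relative of the negative-circuit theorem for automata networks [18] and of single crossing [19], and its obstruction resembles the invertible pairs of [20].

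### B. Statement of Contribution

All results concern finite action sets and pairwise rules applied on arbitrary finite networks.

- For shared rules summed by concern, we classify every family of priority orders. Either a pure equilibrium is always guaranteed, or the guarantee is $\Pi^0_1$-complete, that is, equivalent to non-halting (Theorem 10). One cannot even distinguish rulebooks which always have a strict pure equilibrium from those which sometimes have no mixed one.
- For one-sided rules, the guarantee of a mixed equilibrium passes from always true to undecidable as soon as one priority is allowed (Theorem 12).
- For one-sided rules with one metric per instance, we characterize the rulebooks which retain a pure equilibrium under refinement and removal of actions. The test takes polynomial time and yields either an equilibrium algorithm or a small counterexample (Theorem 19).

The always-solvable sides of the first two results are essentially known [1], [6]. The main difficulty on the other sides is that scenarios carry no promise of structure, so every incorrectly wired network must be given an equilibrium.

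*Manuscript organization.* Sec. II defines rulebooks and their games. Sec. III proves undecidability, and Sec. IV develops the test. Sec. V applies it to driving rules.

## II. Preliminaries

### A. Preferences and refinements

**Definition 1** (Preference [1], [2])**.** A preference is a finite poset of real-valued metrics, all to be minimized. An outcome vector $x$ is *preferred* to $y$, written $x\prec y$, if $x\neq y$ and $x_m<y_m$ for every metric $m$ which is maximal among those on which they differ.

A profile is a *pure Nash equilibrium* (NE) if no player has a deviation with a preferred outcome. This is the weak NE of [1]. It is *strict* if each player prefers its action to all alternatives. A *mixed* NE is defined like a pure one, with independent randomization, mixed deviations, and expected outcome vectors.

**Lemma 2.** Fix the mixed strategies of a player's opponents. If one action is preferred to every other action, it is preferred to every other mixed strategy.

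*Proof.* It suffices to show that $x,y\prec0$ implies $x+y\prec0$. At each maximal element of the union of their supports, both vectors are nonpositive and one is negative. Hence $x+y$ is negative at these elements, and they are exactly the maximal elements of its support. ∎

The same argument shows that $\prec$ is transitive.

**Definition 3** (Refinement)**.** A refinement is a strict partial order on all pairs (own action, outcome vector) which ranks $(a,x)$ ahead of $(b,y)$ whenever $x\prec y$. It is *ordinal* if it arises by adding priorities and appending personal metrics, which are functions of the own action, at the bottom. It is *complete* if it is a total order.

General refinements also cover the aggregation operation of [1]. Every refinement extends to a complete one. An ordinal refinement extends to a chain of metrics ending in an injective personal metric. A pure NE of a refined game is a NE of the original game, and a strict NE survives every refinement.

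### B. Rulebooks and scenarios

**Definition 4** (Rulebook)**.** A rulebook consists of finite sets of *concerns*, *roles*, and *rules*. Each role $r$ has a nonempty finite action set $\Gamma_r$ and a partial order on the concerns. Each rule has a concern and an explicit table, of one of two kinds:

- an *individual* rule of role $r$ is a map $\Gamma_r\to\mathbb N$;
- a *pairwise* rule with subject role $r$ and counterpart role $r'$ is a map $\Gamma_r\times\Gamma_{r'}\to\mathbb N$.

The rulebook is declared either *shared* or *one-sided*. It is *over* a family $\mathcal P$ of partial orders if the order of every role belongs to $\mathcal P$.

**Definition 5** (Scenario)**.** A scenario is a finite set of players with roles, together with a set of *instances* $(\varphi,i,j)$. Here $\varphi$ is a pairwise rule, and the subject $i$ and counterpart $j\ne i$ have the roles it requires.

A player is *charged* with the individual rules of its role and the instances of which it is the subject. In a shared rulebook, it is also charged with those of which it is the counterpart. The scenario defines two posetal games.

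- In the *summed* game, a player has one metric per concern, the sum of its charges with that concern. These metrics are ordered as the concerns are.
- In the *itemized* game, each charge is a metric. One outranks another when its concern is strictly higher.

Summed shared rules model joint costs such as a total collision cost. Itemized one-sided rules are a finite version of the model in [5].

**Definition 6** (Solvability)**.** A rulebook is *solvable* in pure (mixed) strategies if the game of every scenario has a pure (mixed) NE.

For one scenario, existence is decidable: by enumeration in the pure case, and by real quantifier elimination in the mixed case. Hence solvability belongs to $\Pi^0_1$.

## III. Existence of Equilibria Across Scenarios

A *tile set* $T$ is a finite set with two relations, stating which tiles may stand to the right of, and above, a given tile. It *tiles a torus* if some map $\mathbb Z_n^2\to T$ respects both relations. By repeating a tiling, we may assume $n\ge2$. We use one external result: deciding whether a tile set tiles a torus is $\Sigma^0_1$-complete [21], [22].

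### A. Networks which recognize a torus

A *label* is a tuple $v=(c,c^R,c^U,\beta)\in\{0,1\}^3\times\mathbb Z_2^2$. It holds a color, two claimed colors of neighbors, and a counter. For a *mark* $h=(h_R,h_U)\in\mathbb Z_2^2$ and labels $v,x,y$, let $C_h(v,x,y)$ state that

$$c^R(v)=c(x),\qquad c^U(v)=c(y), \tag{1}$$

and that at least one of the following holds:

$$c^U(x)\ne c^R(y),\qquad \beta(v)=\beta(x)+(h_R,0),\qquad \beta(v)=\beta(y)+(0,h_U). \tag{2}$$

The first alternative certifies that "right, then up" differs from "up, then right". The other two pass the obligation to a neighbor. A *signal* is a pair $(v,e)$ of a label and a bit.

**Definition 7** ($T$-network)**.** A $T$-network is a finite set of nodes, each carrying a tile. A node is either a *relay*, with one port $S$, or a *gate*, with a mark $h$ and three ports $S,R,U$. Each port is empty or wired to one node. The tile of that node must equal the own tile for $S$, be allowed to its right for $R$, and be allowed above it for $U$.

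Given a signal at each node, port $S$ reads the signal of the node to which it is wired. Ports $R$ and $U$ read only the label, and empty ports read zero. A relay outputs what it reads. A gate reading $(v,e),x,y$ outputs

$$(v,0)\ \text{ if } C_h(v,x,y),\qquad (v,1-e)\ \text{ otherwise}. \tag{3}$$

A *fixed point* is an assignment of signals in which every node's signal equals its output.

The label and the bit travel on the same wire. Thus a cycle which enforces $C_h$, by making the bit oscillate, also leaves its label free to be chosen.

**Lemma 8.** If $T$ tiles no torus, every $T$-network has a fixed point.

*Proof.* We reduce the network to a system of constraints, solve it, and recover the signals.

1) Call the weakly connected components of the $S$-wires *cells*. All nodes of a cell have the same tile. Following $S$-wires within a cell leads either to its unique cycle or to its unique node with an empty $S$-port.

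Call a cell *active* if it has a cycle containing a gate, and select one such gate. Let $X$ be the set of active cells. For $z\in X$, let $Rz$ and $Uz$ be the cells read by the ports $R$ and $U$ of its selected gate. Write $*$ instead if the port is empty or the cell it reads is inactive. Set $v_*=0$. We seek labels $v_z$ such that

$$C_{h(z)}(v_z,v_{Rz},v_{Uz})\quad\text{for all }z\in X, \tag{4}$$

where $h(z)$ is the mark of the selected gate.

2) Consider the digraph on $X\cup\{*\}$ with arcs $z\to Rz$ and $z\to Uz$ for $z\in X$. Let $Y\ne\{*\}$ be a strongly connected component with no outgoing arc. Then $R$ and $U$ map $Y$ into itself.

Suppose that they commute on $Y$. Choose $n\geq1$ with $R^{2n}=R^n$ and $U^{2n}=U^n$ on $Y$, and put $y=R^nU^nz$ for some $z\in Y$. Then $R^ny=U^ny=y$. Assigning to $(i,j)$ the tile of $R^iU^jy$ tiles a torus, a contradiction.

Hence each such $Y$ contains some $z_Y$ with $URz_Y\ne RUz_Y$. Give color $1$ to the cells $URz_Y$ and color $0$ to all others. Define $c^R$ and $c^U$ by (1). Each $Y$ has exactly one cell of color $1$, so the first alternative of (2) holds at $z_Y$.

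Every vertex has a path to $*$ or to some $z_Y$. Put $\beta=0$ at these targets. At the other vertices, in order of distance from the targets, define $\beta$ by the alternative of (2) which refers to a closer neighbor. This proves (4).

3) Give all nodes of an active cell $z$ the label $v_z$, and all other nodes the label $0$. Give bit $0$ to the selected gates and to the nodes of $S$-cycles without gates. The $S$-wires among the remaining nodes are acyclic, so their bits can be defined successively by their output rules. By (3) and (4), a selected gate outputs bit $0$ whichever bit it reads. We have obtained a fixed point. ∎

Conversely, given a tiling of $\mathbb Z_n^2$ and an integer $L\ge1$, define the *torus network* as follows. Each position $z$ has a gate $z_0$ and relays $z_1,\dots,z_{L-1}$, all carrying the tile at $z$. Port $S$ of $z_s$ is wired to $z_{s-1}$, with indices modulo $L$. Ports $R$ and $U$ of $z_0$ are wired to $(z+(1,0))_{L-1}$ and $(z+(0,1))_{L-1}$. Set $h_R=1$ exactly in the last column and $h_U=1$ exactly in the last row.

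**Lemma 9.** The torus network has no fixed point.

*Proof.* In a fixed point, all nodes at $z$ carry the same signal $(v_z,e_z)$. Since $e_z\ne1-e_z$, the predicate in (3) holds at every gate. By (1),

$$c^U(v_{z+(1,0)})=c(v_{z+(1,1)})=c^R(v_{z+(0,1)}).$$

So the first alternative of (2) fails everywhere, and each position has a step, right or up, along which the equation for $\beta$ holds.

Following these steps gives a simple directed cycle. It has $np$ right steps and $nq$ up steps, for some integers $p,q\geq0$, and length $N=n(p+q)>0$. It leaves the last column $p$ times and the last row $q$ times. Summing the equations for $\beta$ shows that $p$ and $q$ are even.

Let $\rho(t)$ count the right steps among the $N/2$ steps starting at time $t$. Then $\rho(0)+\rho(N/2)=np$ and $|\rho(t+1)-\rho(t)|\le1$. Hence $\rho(t)=np/2$ for some $t$. This half of the cycle has displacement $(np/2,nq/2)$, which is zero in $\mathbb Z_n^2$. This contradicts simplicity. ∎

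### B. Shared rules

**Theorem 10.** Fix a family $\mathcal P$ of partial orders on a finite set of concerns. Consider the summed games of shared rulebooks over $\mathcal P$.

(a) If the union of the strict orders in $\mathcal P$ is acyclic, every rulebook is solvable in pure strategies.

(b) Otherwise, from any tile set $T$ one can compute a rulebook, with fewer than $2^{17}$ actions per role, such that:

- if $T$ tiles no torus, every scenario has a strict pure NE;
- if $T$ tiles a torus, some scenario in which each player occurs in at most four instances has no mixed NE.

In case (b), solvability in pure strategies and solvability in mixed strategies are both $\Pi^0_1$-complete.

*Proof.* (a) This is the potential argument of [1], [3]. Extend the union to a linear order. For each concern, add up all individual charges and all instances, counting each instance once. Choose a profile minimizing these totals lexicographically. A unilateral deviation changes each total by the change in the deviator's corresponding metric. If the deviation were preferred, the first total which changes would decrease, contradicting minimality.

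(b) Choose distinct concerns $\kappa_0,\dots,\kappa_{L-1}$, with $L\geq2$, and orders $P_s\in\mathcal P$ ranking $\kappa_s$ above $\kappa_{s+1}$. Indices are modulo $L$.

1) *The rulebook.* There is a gate role of class $0$ for each tile and mark. There is a relay role of class $s$ for each tile and each $1\le s<L$. Roles of class $s$ use the order $P_s$.

An action consists of one *register* per port. A register holds a value which that port could read, or an extra symbol $\top$. Thus a role has at most $65\cdot33^2<2^{17}$ actions. The *output* of an action is the output of Definition 7 computed from its registers, with $\top$ treated as zero.

For each port of a role of class $s$, introduce the following rules with concern $\kappa_s$.

- An individual rule equals $0$ if the register is zero, $6$ if it is $\top$, and $1$ otherwise.
- For each role of class $s-1$ whose tile is allowed at the port, a pairwise rule has that role as counterpart. It equals $0$ if the register is $\top$, $4$ if it matches what the port would read from the counterpart's output, and $6$ otherwise.

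Finally, number the actions of each role of class $s$. Add an individual *tie-breaking* rule with concern $\kappa_{s+1}$, equal to $20$ times the number of the action.

2) *Best responses.* A player of class $s$ has charges only in $\kappa_s$ and $\kappa_{s+1}$. Its charges as a counterpart lie in the lower concern $\kappa_{s+1}$. Its higher metric is a sum of one term per register. Against pure actions, each term has a unique minimizer:

| Instances at the port | Minimizer | Its cost | Any other cost |
|---|---|---|---|
| none | zero | $0$ | $\ge1$ |
| one | the matching value | $\le5$ | $\ge6$ |
| two or more | $\top$ | $6$ | $\ge8$ |

The action formed by these minimizers is preferred to every other action.

3) *No torus tiling.* Given a scenario, form a $T$-network on its players. Wire a port to the counterpart if it has exactly one instance, and leave it empty otherwise. Lemma 8 gives a fixed point. Fill the registers as in the table, using the signals of this fixed point. Each player's output then equals its signal, so the profile is a strict NE.

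4) *A torus tiling.* Take one player per node of the torus network and one instance per wire. Each player occurs in at most four instances and is a counterpart in at most three. Its charges as a counterpart therefore add up to a number in $[0,18]$.

Because of the tie-breaking rule, distinct actions have distinct expected values of the lower metric, whatever the others play. The two metrics form a chain, so one action is preferred to all others. By Lemma 2, every mixed NE is pure. By step 2, the outputs at a pure NE form a fixed point, which contradicts Lemma 9. ∎

**Remark 11.** The three orders $\kappa_0>\kappa_1$, $\kappa_1>\kappa_2$, and $\kappa_2>\kappa_0$ fall under (b), although no two of them reverse a pair. This does not contradict [1], whose existence theorem also requires different metrics to be jointly communal.

### C. One-sided rules

**Theorem 12.** Fix $\mathcal P$ as above, and consider one-sided rulebooks over $\mathcal P$, with either summed or itemized games.

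(a) If every order in $\mathcal P$ is an antichain, every rulebook is solvable in mixed strategies.

(b) Otherwise, solvability in pure strategies and solvability in mixed strategies are both $\Pi^0_1$-complete, even if all roles use the same order and have fewer than $2^{17}$ actions.

For itemized games, (b) holds with $\{0,1\}$-valued rules. Under the same restrictions, it is undecidable whether every itemized game has a pure NE after all ordinal refinements.

*Proof.* (a) As in [6], take a mixed NE of the scalar game in which each player minimizes the sum of its metrics. A preferred deviation would decrease that sum.

(b) Let all roles use an order with $\kappa>\kappa'$. For summed games, take the rulebook of Theorem 10 with $L=2$. Give the tie-breaking rules concern $\kappa'$ and all other rules concern $\kappa$. Counterparts are no longer charged, and steps 2–4 still apply.

For itemized games, keep the same roles and remove $\top$. Each pairwise rule has concern $\kappa$ and equals $0$ if the register matches, and $1$ otherwise. Order the values of each register linearly, with zero first. For each register and each nonzero value $t$, introduce an individual rule with concern $\kappa'$, equal to $1$ if the register is at least $t$ and to $0$ otherwise. There are no other rules.

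Suppose that $T$ tiles no torus. Take any scenario and any ordinal refinements, and extend the latter to chains. Each charge depends on one register of the player, and instances precede individual rules. Hence the unique best response matches each register to its first instance, and sets it to zero if it has none. Wire each port according to its first instance. Lemma 8 gives a fixed point, and hence a pure NE.

Suppose that $T$ tiles a torus, and take the scenario of the torus network. Against mixed strategies, set each register to the least value among those most likely to match. Any other action is no better on any instance. Either it is worse on some instance, or it ties on all instances, is no better on any individual rule, and is worse on one. So the chosen action is preferred to all others. By Lemma 2, a mixed NE is pure, and all its registers match. This contradicts Lemma 9. ∎

### D. Consequences

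**Corollary 13.** In the cases (b) above, no computable function of the rulebook bounds the number of players in a smallest scenario without a NE. Moreover, every recursively enumerable sufficient condition for solvability misses some solvable rulebook.

*Proof.* A bound would reduce solvability to finitely many decidable checks. Unsolvable rulebooks can be enumerated, so an enumeration of all solvable ones would also decide the problem. ∎

The construction has a consequence which does not involve games.

**Corollary 14.** Given ternary operations on a finite set, it is undecidable whether every finite system with one equation $x_i=f_i(x_j,x_k,x_l)$ per variable, each $f_i$ being a given operation, has a solution.

*Proof.* Use the set of pairs (tile, signal). For each tile and mark, define an operation returning that tile and the output (3), where an argument whose tile is not allowed at its port is read as zero. The equations force the tile coordinates, so every system describes a $T$-network. The torus network with $L=1$ arises in this way. Apply Lemmas 8 and 9. ∎

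## IV. Equilibria Under Refinement and Blocked Actions

So far, every player had all the actions of its role. In practice, obstacles remove some of them. Requiring an equilibrium in these cases too makes the problem tractable.

In this section, rulebooks are one-sided and games are itemized. We fix one *class* of refinements: either all refinements or the ordinal ones.

**Definition 15** (Robustness)**.** A rulebook is *robust* if every scenario has a pure NE whenever each player's action set is replaced by a nonempty subset and its preference by a refinement in the class.

### A. The switch digraph

Regard the action sets of different roles as disjoint. A *switch* is an ordered pair $(a,b)$ of distinct actions of one role. Its *reverse* is $(b,a)$.

**Definition 16** (Switch digraph)**.** A *probe* for switches $(c,d)$ and $(a,b)$ is a player with actions $\{a,b\}$ which is the subject of

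- one instance $\mu$, whose counterpart has actions $\{c,d\}$, and
- at most two further instances, whose counterparts have one action each.

The digraph $D$ on switches has an arc $(c,d)\to(a,b)$ if, under some refinement in the class, some probe prefers $a$ against $c$ and $b$ against $d$.

By definition, $D$ is *skew-symmetric*: $(c,d)\to(a,b)$ is an arc exactly when $(d,c)\to(b,a)$ is.

**Lemma 17.** The digraph $D$ is computable in polynomial time. Moreover, in any scenario with complete refinements from the class, if one player's change from $c$ to $d$ turns another player's preference from $a$ to $b$, then $(c,d)\to(a,b)$ is an arc.

*Proof.* In the second claim, substitute $d$ for $c$ in one instance at a time. A complete refinement also compares the intermediate outcome vectors, so the preference turns at a single instance $\mu$. This gives a probe, except that it may have more than two further instances.

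There are polynomially many probes. For both claims, it therefore suffices to express the existence of a suitable refinement by an efficiently testable condition which survives the deletion of all but two well-chosen further instances.

*Ordinal refinements.* The *vote* of a metric is the sign of its value at $a$ minus its value at $b$. In a chain, the first nonzero vote decides. Let $M$ be the set of charges other than $\mu$ with nonzero vote. A suitable chain exists exactly when:

- the vote of $\mu$ is larger against $d$ than against $c$;
- no member of $M$ outranks $\mu$;
- if $\mu$ votes zero against $c$ (respectively $d$), then $M$ is empty or has a maximal element favoring $a$ (respectively $b$).

For necessity, $\mu$ must precede all of $M$ in the chain, and the first member of $M$ decides when $\mu$ ties. For sufficiency, order $\{\mu\}\cup M$ linearly, respecting priorities and starting with $\mu$ and then the required maximal element, if any. A linear extension of an induced subposet extends to the whole poset. If $M$ is empty, a personal metric settles the tie. The conditions survive the deletion of all further instances other than that maximal element.

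*All refinements.* Let $A_c,B_c,A_d,B_d$ be the pairs (action, outcome) for $a$ and $b$ against $c$ and $d$. We must rank $A_c$ ahead of $B_c$ and $B_d$ ahead of $A_d$. This is possible exactly when adding these two relations to $\prec$ creates no cycle. A cycle uses the first relation, the second, or both. These cases are excluded, respectively, by

$$B_c\not\prec A_c,\qquad A_d\not\prec B_d,\qquad \big[\mu(b,c)>\mu(b,d)\ \text{ or }\ \mu(a,d)>\mu(a,c)\big].$$

Each of the first two conditions holds either because the outcome vectors coincide or because of one maximal differing metric. Keeping these at most two metrics preserves all three conditions. ∎

### B. Existence and computation

**Lemma 18.** Consider a finite game in which each player orders its actions strictly and totally against every profile of the others. Let $H$ be a skew-symmetric digraph on the players' switches. Suppose that:

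- $H$ contains $(c,d)\to(a,b)$ whenever a change from $c$ to $d$ can turn a preference from $a$ to $b$;
- $H$ has no path from a switch to its reverse.

Then a pure NE exists. Given $H$ and an oracle comparing actions, one can be found in time polynomial in the total number of actions.

*Proof.* Unless all action sets are singletons, we find a proper nonempty product subset which is closed under best responses. The hypotheses pass to this subgame, and its equilibria are equilibria of the game. Induction then finishes the proof.

Let $K$ be a strongly connected component of $H$ with no incoming arc. It never contains both a switch and its reverse. On each action set, let $\sqsubseteq$ be the preorder generated by the steps

$$c\sqsubseteq d\quad\text{whenever}\quad(d,c)\notin K.$$

This preorder is total. If $a$ lies strictly below $b$, then $(a,b)\in K$.

Let $(a,b)\in K$. A generating step from $c$ to $d$ cannot turn a preference from $b$ to $a$. Otherwise $(d,c)\to(a,b)$ would be an arc, forcing $(d,c)\in K$. Hence a preference for $b$ over $a$ persists when the other players move weakly upwards in $\sqsubseteq$.

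It follows that best responses are nondecreasing in $\sqsubseteq$. They therefore induce a monotone self-map of the product of the chains of equivalence classes. Iterating from the bottom reaches a fixed profile of classes, whose product is closed under best responses. If some player has several classes, this product is a proper subset.

Otherwise, all profiles are equivalent. The comparison within any $(a,b)\in K$ is then constant. The worse action is never a best response, and we delete it.

The number of rounds, and the number of iterations in each round, are at most the total number of actions. ∎

**Theorem 19.** For either class of refinements, a one-sided rulebook with itemized games is robust if and only if $D$ has no path from a switch to its reverse. In particular, robustness is decidable in polynomial time.

If the rulebook is robust, a pure NE of any restricted and refined scenario can be found in polynomial time, given comparison oracles for completions of the refinements within the class. Otherwise, there is a counterexample with at most $3\sum_r|\Gamma_r|^2$ players.

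*Proof.* Suppose that there is no such path. Take a restricted scenario and complete its refinements. Join two switches of players whenever the corresponding switches of their roles are joined in $D$. Paths in this digraph project to paths in $D$. By Lemma 17, the hypotheses of Lemma 18 hold, which gives existence and the algorithm.

Conversely, take a shortest path $p_0\to\dots\to p_n$ in which $p_n$ is the reverse of $p_0$. If $n=1$, use skew-symmetry to replace it by the walk $p_0\to p_1\to p_0\to p_1$. In either case, $2\le n\le\sum_r|\Gamma_r|^2$.

For $1\le t\le n$, let player $t$ be a refined probe for the arc $p_{t-1}\to p_t$. The counterpart of its instance $\mu$ is player $t-1$, or player $n$ if $t=1$. Each probe needs at most two additional players with a single action. Since the rules are one-sided, being a counterpart does not change a player's preference.

In a NE, player $t$ chooses the first entry of $p_t$ exactly when its counterpart chooses the first entry of $p_{t-1}$. Thus player $n$ chooses the first entry of $p_n$ exactly when it chooses the first entry of $p_0$. These are its two different actions, a contradiction. ∎

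**Remark 20.** A shared rule can be split into two one-sided rules. Every itemized game of the shared rulebook is then a game of the split one. So the test also gives a sufficient condition for shared rulebooks.

## V. Driving Rules with Posetal Preferences

We illustrate the test for ordinal refinements and rulebooks without individual rules. By the proof of Lemma 17, there is then an arc exactly when the vote of some rule increases, whatever the priorities are.

### A. Yielding and headway

*a) Yielding.* The actions are go and wait, and the subject violates the rule if both vehicles go. The arcs lead from (wait, go) of the counterpart to (go, wait) of the subject, and from (go, wait) to (wait, go).

With one role, a switch reaches its reverse. Indeed, three vehicles which prefer to go, each having to yield to the next, have no pure NE. Now take two roles, one per road, and let the rule apply only between different roles. Every path returning to a role has even length, so the rulebook is robust.

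*b) Headway.* The actions are at least two consecutive time slots $1,2,\dots$, and the subject's slot $a$ should be later than its counterpart's slot $c$.

Suppose first that the rule equals $1$ if $a\le c$ and $0$ otherwise. Its vote on $(1,2)$ is zero against slot $2$ and positive against slot $1$. Thus $(2,1)\to(1,2)$ is an arc, and the rulebook is not robust.

Replace the rule by the graded violation $\max(0,1+c-a)$. For any convex $g$ and $a<b$, the difference $g(a-c)-g(b-c)$ is nondecreasing in $c$. Hence arcs preserve the direction of switches. Any collection of such convex rules is robust, however much the priorities of the roles conflict.

### B. Discussion

The failing scenarios of Sec. III can be laid out in the plane. Place the players at position $(i,j)$ on the point $(\min(i,n-i),\min(j,n-j))$. Each point holds at most $4L$ players, and instances join equal or adjacent points. Undecidability therefore persists under these bounds on density and interaction range.

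The tables in the reductions are artificial, the bound on actions is large, and the number of roles grows with the tile set. We make no undecidability claim for a particular physical collision model. We also leave open whether robustness is decidable for shared rules, where a counterpart reacts to the player observing it and the ring in Theorem 19 need not work.

## VI. Conclusions

We studied whether a finite pairwise rulebook guarantees an equilibrium on every interaction network. For summed shared rules, every cyclic family of priorities makes this undecidable. For one-sided rules, one priority suffices, even for mixed equilibria. In these settings, sufficient conditions of the kind given in [1] cannot be completed to a computable exact one, and testing scenarios up to a computable size cannot replace them.

For itemized one-sided rules, a designer can instead require a pure equilibrium under all refinements and all removals of actions. That requirement has an exact polynomial-time test, small counterexamples, and an equilibrium algorithm which avoids enumerating joint actions.
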